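\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}[theorem]{Result}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\mathrm{var}}

\title{A Short Proof that Ramanujan Topologies Are Asymptotically Optimal under a Degree Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $N$ sensors on a connected graph average their measurements by repeated exchanges with their neighbors. With the best equal link weights, the speed of convergence is determined by the Laplacian eigenratio $\gamma=\lambda_2/\lambda_N$. Non-bipartite Ramanujan graphs of degree $k$ have $\gamma\geq(k-2\sqrt{k-1})/(k+2\sqrt{k-1})$, and Kar, Aldosari, and Moura proposed them as essentially optimal topologies. We give a short, self-contained proof that, for fixed $k$ and $N\to\infty$, no family of graphs of maximum degree at most $k$ exceeds this value in the limit. The proof applies the Cauchy--Schwarz inequality once to a Chebyshev polynomial of the weight matrix. It does not use the Alon--Boppana theorem or a separate estimate of either eigenvalue. It also covers arbitrary symmetric link weights of either sign. For $k\geq3$ it implies the finite-size bound on $\gamma$ that Ma, Tang, Wang, and Zheng recently obtained for regular graphs.
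\end{abstract}

\section{Introduction}
\label{introduction}
This paper concerns the fastest possible consensus in a large sensor network in which each sensor has at most $k$ neighbors. Every iteration costs communication and power, so it is useful to know when a topology leaves no room for improvement.

Kar, Aldosari, and Moura~\cite{KAM} reduce the design of the topology, for both averaging and distributed detection, to maximizing the ratio $\gamma=\lambda_2(L)/\lambda_N(L)$ of two eigenvalues of the Laplacian $L$. Their main result compares non-bipartite Ramanujan graphs, for which
\begin{equation}
\label{Gamma}
\gamma\geq\Gamma_k:=\frac{k-2\sqrt{k-1}}{k+2\sqrt{k-1}},
\end{equation}
with other growing families of $k$-regular graphs. They quote the Alon--Boppana theorem~\cite{Alon,Nilli} and distinguish two cases by the spectrum of the adjacency matrix $A$. If $\liminf\lambda_2(A)\leq\liminf|\lambda_N(A)|$, they obtain $\liminf\gamma\leq\Gamma_k$. Otherwise they obtain the weaker bound $\liminf\gamma\leq(k-2\sqrt{k-1})/k$. The obstacle is that $\lambda_N(L)$ need not come near $k+2\sqrt{k-1}$. In a $k$-regular line graph, for example, it is at most $k+2$.

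Later work approached the same ratio through graph sparsification~\cite{BSS,ST}. Ma, Tang, Wang, and Zheng~\cite{MTWZ}, in a study of a conjecture of Spielman, proved $\limsup\gamma\leq\Gamma_k$ for all $k$-regular families. Theirs is the closest earlier result and the simplest earlier proof known to us. It adapts the method of Nilli~\cite{Nilli}: the neighborhoods of two distant edges are split into layers, a pair of test vectors is built on the layers, and a comparison lemma controls the Rayleigh quotients for $\lambda_2(L)$ and $\lambda_N(L)$ together.

We prove $\limsup\gamma\leq\Gamma_k$ for all growing families of connected graphs of maximum degree at most $k$, regular or not. This contains both cases of~\cite{KAM}. The argument is a count of the nodes near an edge, followed by the one-line estimate~(\ref{key}). There are no layered test vectors to design and no Rayleigh quotients to compare, because a single polynomial handles both ends of the spectrum. Our constraint is on the maximum degree. We make no claim when only the average degree is fixed, where the analogous bound fails for some non-integer averages~\cite[Theorem~1.2]{MTWZ}.

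The ingredients are classical. The two distant edges come from~\cite{Nilli}. Chebyshev polynomials of a graph matrix are used to bound the diameter in~\cite{LPS,CFM} and the distance between two sets in~\cite{vDH,CGY}. The limiting bound could also be extracted from the latter inequalities, applied to a node and the complement of a ball, although we have not seen this noted. Related estimates give the typical distance in a Ramanujan graph~\cite{LP,Sardari}. The principle that $t$ rounds of communication cannot improve on averaging over a ball of radius $t$ serves as a benchmark for polynomial gossip in~\cite{BBG}. Our contribution is to combine these ideas into a direct proof of optimality.

The paper is arranged as follows. Section~\ref{preliminaries} fixes notation, and Section~\ref{consensus} relates $\gamma$ to the convergence rate. Section~\ref{topology} proves the main theorem and its finite-size form. Section~\ref{inference} carries the conclusion over to distributed detection, and Section~\ref{conclusion} closes the paper. None of the results cited above is used in a proof.

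\section{Algebraic Preliminaries}
\label{preliminaries}
{\bf Graphs.} Throughout, $G$ is a simple connected graph on $N\geq2$ nodes, with adjacency matrix $A$ and diagonal degree matrix $D$. The eigenvalues of $A$ are listed in decreasing order. The Laplacian $L=D-A$ has eigenvalues
\[
0=\lambda_1(L)<\lambda_2(L)\leq\cdots\leq\lambda_N(L),
\]
and its kernel is spanned by the all-ones vector $\one$. We write $\one_S$ for the indicator vector of a set $S$ of nodes, $\mathbf{e}_n$ for that of node $n$, and $\|\cdot\|$ for the Euclidean norm. An edge is identified with the set of its two endpoints. The distance between two sets is the least number of hops from one to the other.

{\bf Nodes near an edge.} Suppose that all degrees are at most $k$, where $k\geq2$, and put
\[
q=k-1,\qquad \beta_t=1+q+\cdots+q^t .
\]
Fix an edge $S$. Every node has a neighbor that is no farther from $S$ than itself, so it has at most $q$ neighbors that are farther. Hence at most $2q^j$ nodes are at distance $j$ from $S$, and
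\begin{equation}
\label{count}
\#\{\text{nodes within $t$ hops of $S$}\}\leq2\beta_t .
\end{equation}

{\bf Chebyshev polynomials.} Let $T_0(x)=1$, $T_1(x)=x$, and $T_{t+1}(x)=2xT_t(x)-T_{t-1}(x)$. By induction, $T_t$ has degree $t$ and
\begin{equation}
\label{cheb}
T_t\!\left(\frac{z+z^{-1}}{2}\right)=\frac{z^t+z^{-t}}{2}
\end{equation}
for every complex $z\neq0$. Taking $|z|=1$ shows that $|T_t|\leq1$ on $[-1,1]$.

\section{Average Consensus}
\label{consensus}
\subsection{The Algorithm and Its Weights}
The sensors start from a vector $\mathbf{x}_0$ of measurements and iterate $\mathbf{x}_{i+1}=W\mathbf{x}_i$. Their target is $\overline{\mathbf{x}}=(\one^T\mathbf{x}_0/N)\one$. We call a real symmetric matrix $W$ a \emph{weight matrix} on $G$ if
\begin{enumerate}
\item $W_{nl}=0$ whenever $n$ and $l$ are distinct and not adjacent;
\item $W\one=\one$;
\item the largest modulus $\rho$ of an eigenvalue of $W$ on $\one^\perp$ satisfies $\rho<1$.
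\end{enumerate}
The entries of $W$ may be negative. Since $\mathbf{x}_0-\overline{\mathbf{x}}\in\one^\perp$,
\begin{equation}
\label{rate}
\|\mathbf{x}_i-\overline{\mathbf{x}}\|=\|W^i(\mathbf{x}_0-\overline{\mathbf{x}})\|\leq\rho^i\,\|\mathbf{x}_0-\overline{\mathbf{x}}\|,
\end{equation}
with equality when $\mathbf{x}_0-\overline{\mathbf{x}}$ is an eigenvector for an eigenvalue of modulus $\rho$.

\subsection{Equal Weights: Convergence Rate}
Giving every link the weight $\alpha$ means taking $W=I-\alpha L$. The following fact is from~\cite{XB,KAM}; in~\cite{KAM}, $\rho$ is called $\gamma_2$.

\begin{result}
\label{equal}
For $\alpha=2/(\lambda_2(L)+\lambda_N(L))$, the matrix $I-\alpha L$ is a weight matrix with
\begin{equation}
\label{rhogamma}
\rho=\frac{1-\gamma}{1+\gamma},\qquad\text{equivalently}\qquad\gamma=\frac{1-\rho}{1+\rho}.
\end{equation}
No other $\alpha$ gives a smaller $\rho$.
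\end{result}
\begin{IEEEproof}
The decreasing map $\lambda\mapsto1-\alpha\lambda$ sends $\lambda_2(L)$ and $\lambda_N(L)$ to $(1-\gamma)/(1+\gamma)$ and its negative. A smaller $\alpha$ raises the first value, and a larger $\alpha$ lowers the second.
\end{IEEEproof}

\section{Topology Design: Optimality of Ramanujan Graphs}
\label{topology}
Subsection~\ref{bound} proves an inequality for all weight matrices on graphs of bounded degree. Subsection~\ref{ramanujan} deduces the main theorem, and Subsection~\ref{finite} makes the error term explicit.

\subsection{A Limit on the Convergence Rate}
\label{bound}
\begin{theorem}
\label{thm:key}
Let $G$ have maximum degree at most $k$, and suppose that it contains two edges $S$ and $S'$ at distance greater than $2t$, for an integer $t\geq1$. Then every weight matrix on $G$ has $\rho>0$ and
\[
T_t(1/\rho)\leq\sqrt{\beta_t}.
\]
\end{theorem}
\begin{IEEEproof}
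Since $W$ has a zero entry, $W\neq\one\one^T/N$, and so $\rho>0$. Put $P=T_t(W/\rho)$. Let $B$ and $B'$ be the sets of nodes within $t$ hops of $S$ and $S'$. They are disjoint, and by~(\ref{count}) each has at most $2\beta_t$ nodes.

The vector $P\one_S$ vanishes outside $B$, because $P$ is a polynomial of degree $t$ in $W$. Its entries sum to $2T_t(1/\rho)$, because $\one^TP=T_t(1/\rho)\one^T$. The same holds for $P\one_{S'}$ and $B'$. On $\one^\perp$ the eigenvalues of $W/\rho$, and hence those of $P$, lie in $[-1,1]$. The vector $\one_S-\one_{S'}$ belongs to $\one^\perp$ and has norm $2$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{key}
4\,T_t(1/\rho)=(\one_B-\one_{B'})^T\,P\,(\one_S-\one_{S'})\leq\sqrt{4\beta_t}\cdot2,
\end{equation}
which is the claim.
\end{IEEEproof}

In words, $P$ multiplies the total mass placed on each edge by $T_t(1/\rho)$ without increasing the norm of the difference. The mass must therefore spread over many nodes, and only $2\beta_t$ nodes are within reach of each edge.

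\subsection{Ramanujan Graphs}
\label{ramanujan}
\begin{definition}
A connected $k$-regular graph is \emph{Ramanujan} if all eigenvalues of $A$ other than $\pm k$ lie in $[-2\sqrt{k-1},\,2\sqrt{k-1}]$.
\end{definition}

\begin{theorem}[Main theorem]
\label{thm:main}
Fix $k\geq2$, and let $\Gamma_k$ be as in~(\ref{Gamma}).
\begin{enumerate}
\item[(a)] Every non-bipartite Ramanujan graph of degree $k$ has $\gamma\geq\Gamma_k$. With the weights of Result~\ref{equal}, it has $\rho\leq2\sqrt{k-1}/k$.
\item[(b)] For every sequence of connected graphs of maximum degree at most $k$ with $N\to\infty$, and every choice of weight matrices on them,
\[
\liminf\rho\geq\frac{2\sqrt{k-1}}{k}\qquad\text{and}\qquad\limsup\gamma\leq\Gamma_k .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) In a connected non-bipartite $k$-regular graph, $k$ is a simple eigenvalue of $A$ and $-k$ is not an eigenvalue. The nonzero eigenvalues of $L=kI-A$ thus lie in $[k-2\sqrt q,\,k+2\sqrt q]$. This gives $\gamma\geq\Gamma_k$, as in~\cite{KAM}, and~(\ref{rhogamma}) gives the bound on $\rho$.

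(b) Write $2/\rho=z+z^{-1}$ with $z>1$, and fix $t\geq1$. Choose any edge $S$. Once $N>2\beta_{2t+1}$, the count~(\ref{count}) shows that some node is at least $2t+2$ hops from $S$. Any edge at that node is at distance greater than $2t$ from $S$. Theorem~\ref{thm:key} and~(\ref{cheb}) then give
\begin{equation}
\label{zbound}
z^t\leq2\,T_t(1/\rho)\leq2\sqrt{\beta_t}\leq2\sqrt{t+1}\;q^{t/2}.
\end{equation}
Take $t$-th roots, let $N\to\infty$, and then let $t\to\infty$. We get $\limsup z\leq\sqrt q$. Since $z+z^{-1}$ increases for $z\geq1$,
\[
\limsup\frac{2}{\rho}\leq\sqrt q+\frac{1}{\sqrt q}=\frac{k}{\sqrt{k-1}}.
\]
This is the first inequality. Applied to the weights of Result~\ref{equal}, it gives the second by~(\ref{rhogamma}).
\end{IEEEproof}

Thus $\gamma\to\Gamma_k$ along every growing family of non-bipartite Ramanujan graphs of degree $k$. No topology with the same degree bound has a better limiting rate, even if its symmetric weights are tuned link by link. Such Ramanujan families are constructed explicitly for certain degrees in~\cite{LPS}, and they exist for every $k\geq3$ by~\cite{HMY}.

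Since $\Gamma_k\leq(k-2\sqrt{k-1})/k$, part~(b) implies both upper bounds of~\cite{KAM}. For non-bipartite regular graphs, the choice $W=A/k$ also gives the Alon--Boppana bound in the form $\liminf\max\{\lambda_2(A),|\lambda_N(A)|\}\geq2\sqrt{k-1}$.

\subsection{Finite Networks}
\label{finite}
The proof of the main theorem is complete. For comparison with~\cite{MTWZ}, we record what Theorem~\ref{thm:key} gives before the limit is taken.

\begin{corollary}
\label{cor:finite}
Let $k\geq3$ and $t\geq1$ be integers. If $G$ has maximum degree at most $k$ and contains two edges at distance greater than $2t$, then
\[
\gamma\leq\Gamma_k+\frac{1-\Gamma_k}{t+1}<\Gamma_k+\frac{4}{(t+1)\sqrt{k-1}}.
\]
Two such edges exist whenever $N\geq4(k-1)^{2t+1}$.
\end{corollary}
\begin{IEEEproof}
Use the weights of Result~\ref{equal}, define $z$ as above, and put $r=\sqrt q$. Since $q\geq2$, we have $1/(q-1)\leq2/r$, so
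\[
\beta_t\leq q^t\left(1+\frac{1}{q-1}\right)\leq r^{2t}\left(1+\frac1r\right)^2 .
\]
By~(\ref{zbound}) and Bernoulli's inequality,
\[
z^t\leq r^t\left(2+\frac2r\right)\leq\left(r+\frac{r+2}{t}\right)^t .
\]
The function $g(x)=x+2+x^{-1}$ has slope between $0$ and $1$ for $x\geq1$. Hence
\[
g(z)\leq g(r)+\frac{r+2}{t}\leq\frac{t+1}{t}\,g(r).
\]
Now $1-\gamma=4/g(z)$ by~(\ref{rhogamma}), while $1-\Gamma_k=4/g(r)<4/r$. Both inequalities follow. The last assertion follows as in the proof of Theorem~\ref{thm:main}, since $2\beta_{2t+1}<4q^{2t+1}$.
\end{IEEEproof}

The rightmost bound is that of~\cite[Theorem~1.4]{MTWZ}, where $G$ is $k$-regular and the edges are at distance at least $2t+2$. Corollary~\ref{cor:finite} therefore contains that theorem for $k\geq3$. We do not treat the results of~\cite{MTWZ} on higher eigenvalues.

\section{Distributed Inference}
\label{inference}
We now check that $\rho$ also governs the detector of~\cite{KAM}, so that Theorem~\ref{thm:main} applies to it.

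\subsection{Detection Model}
Each sensor observes $\mu$ or $-\mu$, according to the hypothesis, in independent Gaussian noise of variance $\sigma^2$. The initial state $\mathbf{x}_0$ lists the local log-likelihood ratios. It has mean $m\one$ and covariance $s^2I$, where $m=\pm2\mu^2/\sigma^2$ and $s^2=4\mu^2/\sigma^2$. With noisy links the iteration is
\[
\mathbf{x}_{i+1}=W\mathbf{x}_i+\mathbf{n}_i .
\]
The vectors $\mathbf{n}_i$ are Gaussian with mean zero and are independent of one another and of $\mathbf{x}_0$. Their covariance is diagonal, with entries at most $\phi^2$. Sensor $n$ decides by the sign of its state $x_n(i)$.

\subsection{Variance of the Local Statistic}
The mean and the upper bound below are due to~\cite{KAM} for equal weights.

\begin{theorem}
For every weight matrix, $x_n(i)$ has mean $m$ and variance
\begin{equation}
\label{variance}
\var_n(i)\leq s^2\left[\frac1N+\rho^{2i}\left(1-\frac1N\right)\right]
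+\phi^2\left[\frac iN+\frac{1-\rho^{2i}}{1-\rho^2}\left(1-\frac1N\right)\right].
\end{equation}
If the links are noiseless, then
\begin{equation}
\label{twosided}
\frac{s^2\rho^{2i}}{N}\leq\max_n\var_n(i)-\frac{s^2}{N}\leq s^2\rho^{2i}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
We have
\[
x_n(i)=(W^i\mathbf{e}_n)^T\mathbf{x}_0+\sum_{j=0}^{i-1}(W^j\mathbf{e}_n)^T\mathbf{n}_{i-1-j}.
\]
The mean is $m$ because $W\one=\one$. The variance is at most $s^2\|W^i\mathbf{e}_n\|^2+\phi^2\sum_{j<i}\|W^j\mathbf{e}_n\|^2$. Splitting $\mathbf{e}_n$ along $\one$ and $\one^\perp$ gives
\[
\|W^j\mathbf{e}_n\|^2\leq\frac1N+\rho^{2j}\left(1-\frac1N\right).
\]
This proves~(\ref{variance}) and the upper bound in~(\ref{twosided}). Without link noise, the average of $\var_n(i)$ over $n$ is $(s^2/N)\operatorname{tr}W^{2i}\geq(s^2/N)(1+\rho^{2i})$, which proves the lower bound.
\end{IEEEproof}

A fusion center that averages all the log-likelihood ratios has variance $s^2/N$. By~(\ref{twosided}), with noiseless links the largest local variance approaches this value at exactly the geometric rate $\rho^2$. By Theorem~\ref{thm:main}, the best limiting rate for maximum degree $k$ is $4(k-1)/k^2$, and non-bipartite Ramanujan graphs attain it.

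\section{Conclusion}
\label{conclusion}
The asymptotic optimality of non-bipartite Ramanujan topologies follows from the single inequality $T_t(1/\rho)\leq\sqrt{\beta_t}$, which compares the growth of a Chebyshev polynomial with the number of sensors reachable in $t$ hops. Regularity and equal weights play no part in its proof. The conclusion therefore holds among all connected topologies with the same degree bound and all symmetric weight matrices.

\end{document}
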